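# The Price of Sharing a Reverse Perturbation: Near-Tight Transferability Bounds for Flat Minima over Surrogates of Bounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**—Flatness-aware transfer attacks test an adversarial example (AE) against worst-case reverse perturbations. RAP shares one perturbation among all $K$ surrogate models, while DRAP gives each model its own and transfers better. The existing guarantee does not explain this difference, and it grows with the input dimension $d$. We determine the worst-case cost of sharing. Suppose the surrogates are i.i.d. and each applies a linear map of rank at most $N$ followed by an arbitrary network. Let the budget $\gamma$ and flatness radius $\rho\le\gamma$ be Euclidean, let each perturbation be shared by $m$ surrogates, and put $\Lambda=(N+\log K)\gamma^2/\rho^2$. We prove that, with high probability, the failure rate of every AE on a fresh model from the same distribution is at most $O(1+m\Lambda/K)$ times its flat empirical risk, plus $O(\Lambda/K)$. The bound does not involve $d$. For $\gamma\ge6\rho$ and large $d$, the factor $m\Lambda/K$ and the additive term are optimal up to logarithms. When $\gamma/\rho$ exceeds an absolute constant, we also separate the two attacks: for every $K$ between $\tilde O(\gamma^2/\rho^2)$ and a constant fraction of $d$, there are rank-two models on which DRAP's minimizers transfer and RAP's objective fails at every radius. The upper bounds extend to Lipschitz networks of small effective rank, to $L_\infty$ attacks under a density condition, and to $m$-sharpness in weight space.

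**Index Terms**—Black-box adversarial attack, adversarial transferability, flatness, $m$-sharpness, sample complexity.

## I. Introduction

An adversarial example (AE) computed on a few surrogate networks often fools a network that the attacker has never seen. It can also overfit the surrogates. A successful remedy is to ask for flatness: the AE should keep working after a small *reverse perturbation* chosen to undo it. RAP [2] follows this principle with one reverse perturbation for the whole surrogate set.

Zheng et al. [1] gave the principle a statistical basis by treating models as samples and the AE as a hypothesis. They bound the risk by RAP's objective plus a term of order $\sqrt{d\log(1+\gamma^2/\rho^2)/K}$. Their attack, DRAP, then minimizes a different objective, in which every surrogate receives its own reverse perturbation. It outperforms the shared version on the same surrogates. Their bound cannot express this advantage, because DRAP's objective is the larger of the two and the complexity term is unchanged. The same difficulty is known for sharpness-aware minimization (SAM), where perturbations computed on smaller batches generalize better [3], [4]. *What does an attack lose, in transferability and in the number of surrogates it needs, when surrogates share a reverse perturbation?*

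We answer this question for models whose first linear map has rank at most $N$. Nothing is assumed about the depth, weights or smoothness of the remaining layers, and $N=d$ covers all models. Let $F_m$ be the flat empirical risk when batches of $m$ surrogates share a perturbation, so that DRAP minimizes $F_1$ and RAP minimizes $F_K$. For i.i.d. surrogates and Euclidean radii, the failure rate $R$ on a fresh model satisfies, with high probability and for all AEs $x$,

$$
R(x)\lesssim\Big(1+\frac{m\Lambda}{K}\Big)F_m(x)+\frac{\Lambda}{K},\qquad \Lambda=(N+\log K)\frac{\gamma^2}{\rho^2}. \tag{1}
$$

We call the factor in front of $F_m$ the *exchange rate*. For DRAP it is constant once $K\ge\Lambda$. For RAP it is of order $\Lambda$, and in high dimension more surrogates do not reduce it.

**Contributions**

- We prove (1), together with an additive bound for all bounded losses (cf. Theorems 1 and 2). For $\gamma\ge6\rho$ and large $d$, one construction shows that (1) is optimal up to logarithms at every batch size (cf. Theorem 3).
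- For $m\le d$ and $\gamma/\rho$ above an absolute constant, we show that $\tilde\Theta(\min\{d,\,mN\gamma^2/\rho^2\})$ surrogates are sufficient, and in the worst case necessary, to compete with the best flat AE to constant accuracy (cf. Corollary 1 and Theorem 4). In the worst case, no choice of radius repairs the shared objective (cf. Theorem 5).
- We obtain generalization bounds for SAM in which the number of activations in a batch replaces the number of parameters. They apply to networks that process examples separately and use their weights through matrix–vector products (cf. Corollary 2).

## II. Related Work

**Flatness-based attacks** RAP [2], CWA [5] and DRAP [1] all seek flat regions of the surrogate loss. Fan et al. [6] give a transferability bound with first- and second-order terms and argue that flatness alone does not control it. These works do not quantify the statistical effect of sharing the perturbation.

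**Ensemble size** Yao et al. [7] bound the transferability error of ensemble attacks for Lipschitz losses through products of Frobenius norms. Liu et al. [8] give fixed-dimension asymptotics and an empirical scaling law. Our main results need no norm or Lipschitz assumption and apply directly to the attack failure rate.

**Batch size in SAM** Foret et al. [3] observed the benefit of small perturbation batches and introduced the term $m$-sharpness. Andriushchenko and Flammarion [4] pointed out that the PAC-Bayes bound of [3] does not account for it. Later work studies its effect on the optimization dynamics and the Hessian [9], [10]. We are not aware of an earlier uniform risk bound with a matching lower bound in $m$.

**Margin bounds** The closest results concern $m=1$, where flatness is a geometric margin. For linear models, this case of (1) is a classical margin bound [11], with lower bounds in [12]. An additive bound for rank-$N$ models at $m=1$ also follows from vector contraction [13]. In weight space, the all-layer margin of Wei and Ma [14] gives generalization from per-example perturbations, and Neyshabur et al. [15] exploit the small operator norm of Gaussian weight noise. What is new here is the dependence on $m$, the exchange rate, and the corresponding lower bounds and separation.

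## III. Preliminaries

### A. Transfer-Based Attacks and Flat Risks

We place the benign image at the origin. Candidate AEs form a set $\mathcal X\subseteq\{x\in\mathbb R^d:\|x\|_2\le\gamma\}$. A model $w$ has loss $\ell(x,w)\in[0,1]$, defined for all $x\in\mathbb R^d$. For a $0$–$1$ loss, we say that $x$ *fools* $w$ if the loss is $0$ and *fails on* $w$ otherwise.

The surrogates $w_1,\dots,w_K$, with $K\ge2$, are drawn independently from a distribution $P$. Write

$$
R(x)=\mathbb E_{w\sim P}\,\ell(x,w),\qquad \hat R(x)=\frac1K\sum_{k=1}^K\ell(x,w_k).
$$

The risk on a different target distribution is $R(x)$ plus the transferability gap studied in [1]. Any bound on that gap can be added to our upper bounds. Our lower bounds hold even when the gap is zero.

**Definition 1 (Flat risk).** Let $\mathcal E\subseteq\mathbb R^d$ be a set of reverse perturbations, let $\tilde\ell\ge0$ be the loss used by the attacker, and let $1\le m\le K$. For a uniformly random $m$-element subset $J$ of $\{1,\dots,K\}$, define

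$$
F_m(x)=\mathbb E_J\ \sup_{\epsilon\in\mathcal E}\ \frac1m\sum_{k\in J}\tilde\ell(x+\epsilon,w_k).
$$

The population version $\bar F_m(x)$ is the expectation of the same supremum over $m$ independent models from $P$.

We have $F_K\le F_m\le F_1$. In the *standard setting*, $\mathcal X$ and $\mathcal E$ are the Euclidean balls of radii $\gamma$ and $\rho$, and $\tilde\ell=\ell$. A model has *rank $N$* if $\ell(x,w)=h_w(W_wx)$ for a matrix $W_w$ of rank at most $N$ and an arbitrary function $h_w$. Both may vary with $w$. If its loss is $0$–$1$, we call it a *rank-$N$ classifier*.

Throughout, $0<\rho\le\gamma$, $N\ge1$, and logarithms are natural. As usual for uniform bounds, we assume that the suprema we integrate are measurable.

### B. Gaussian Tools

Let $G$ be a standard Gaussian vector. We use three standard facts [16], [17].

- **(G1)** If $f$ is $1$-Lipschitz, then $\Pr[f(G)>\mathbb Ef(G)+u]\le e^{-u^2/2}$ for $u\ge0$, and $\operatorname{Var}f(G)\le1$.
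- **(G2)** If $U=-U$ is Borel and $\tau>0$, then $\Pr[\tau G\in z+U]\ge e^{-\|z\|_2^2/(2\tau^2)}\Pr[\tau G\in U]$.
- **(G3)** A standard Gaussian $a\times b$ matrix has expected operator norm at most $\sqrt a+\sqrt b$. By (G1), its expected squared operator norm is at most $3(a+b)$.

## IV. A Transferability Guarantee for Every Batch Size

We first isolate the property of the models that the analysis uses (Section IV-A). We then derive two risk bounds (Section IV-B) and show that the second is optimal up to logarithms (Section IV-C). All proofs are in Appendix A.

### A. Formalizing What a Batch of Surrogates Sees

Two AEs can be far apart and still look alike to a few surrogates. For those surrogates, a short reverse perturbation of the first AE reproduces the second.

**Definition 2 (View dimension).** A model family has *view dimension $N$ at radius $\rho$ and batch size $m$* if every nonempty set $A$ of at most $m$ models has a seminorm $\|\cdot\|_A\le\|\cdot\|_2$ with two properties:

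1. $\mathbb E\|G\|_A^2\le N|A|$.
2. If $x,x'\in\mathcal X$ and $\|x'-x\|_A\le\rho$, then some $\epsilon\in\mathcal E$ satisfies $\tilde\ell(x+\epsilon,w)\ge\ell(x',w)$ for all $w\in A$.

The definition remains satisfied when $\tilde\ell$ is increased. The attacker may therefore use any upper bound on the $0$–$1$ loss.

**Proposition 1 (Instantiations).** The view dimension is $N$ in each of the following cases.

**(a) Bounded rank.** The setting is standard and all models have rank $N$.

**(b) Bounded effective rank.** The set $\mathcal E$ is the Euclidean ball of radius $\rho$, the functions $h_w$ are $L$-Lipschitz, and for some margin $\eta>0$,

$$
\ell(x,w)=\mathbf 1[h_w(W_wx)\ge0],\qquad\tilde\ell(x,w)=\mathbf 1[h_w(W_wx)\ge-\eta].
$$

The singular values of each $W_w$ satisfy $\sum_i\min\{1,(L\rho\sigma_i/\eta)^2\}\le N$. The width is unrestricted.

**(c) $L_\infty$ attacks.** The sets $\mathcal X$ and $\mathcal E$ are $L_\infty$ balls of radii $\gamma_\infty\ge\rho_\infty$, all models have rank $N$, and $\tilde\ell=\ell$. For some $\kappa\in(0,1]$, every $u$ in the sum of the row spaces of at most $m$ models satisfies $\|u\|_1\ge\kappa\sqrt d\,\|u\|_2$. Here $\gamma=\sqrt d\,\gamma_\infty$ and $\rho=\kappa\sqrt d\,\rho_\infty$, so $\gamma/\rho=\gamma_\infty/(\kappa\rho_\infty)$.

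Case (c) needs some density condition. Suppose model $i$, uniform in $\{1,\dots,d\}$, is fooled when $x_i>0$. Put $\gamma_\infty>\rho_\infty$ on the sampled coordinates and zero elsewhere. This gives $F_1=0$ and $R\ge1-K/d$.

### B. Bounds on the Surrogate Risk

For $t\ge1$, define

$$
\Lambda=(N+\log K)\frac{\gamma^2}{\rho^2},\qquad H_t=\min\Big\{57\,t\Lambda,\ d\log\Big(1+\frac{4\gamma}\rho\Big)\Big\}.
$$

**Theorem 1 (Batch-dependent risk bound).** Suppose the view dimension is $N$ at radius $\rho$ and batch size $m$. Fix $\lambda\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $x\in\mathcal X$ satisfy

$$
R(x)\le(1+\lambda)F_m(x)+\frac{2H_m+2\log(1/\delta)+1}{\lambda K}.
$$

For $\tilde\ell\le1$, optimizing $\lambda$ gives a gap of order $\sqrt{(H_m+\log(1/\delta))/K}$. The second entry of $H_m$ has the order of the complexity term in [1], read with a Euclidean budget. The first entry shows a trade-off: a smaller batch raises the objective and lowers the complexity.

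At $m=K$, the first entry is useless. The next theorem shows that the shared objective nevertheless carries a dimension-free guarantee, at a multiplicative price.

**Theorem 2 (Exchange rate).** Suppose $\ell$ is a $0$–$1$ loss and the view dimension is $N$ at radius $\rho$ and batch size $m$. With probability at least $1-\delta$, all $x\in\mathcal X$ satisfy

$$
R(x)\le\Big(5+\frac{960\,m\Lambda}{K}\Big)F_m(x)+\frac{480\Lambda+8\log(1/\delta)}{K}.
$$

The proof describes how overfitting shows on the surrogates. Suppose an AE has failure rate $\alpha$ above the additive term. Then there are at least $\alpha K/4$ *fragile* surrogates, even if the AE fools all of them. Any group of up to about $\min\{m,\alpha K/\Lambda\}$ fragile surrogates can be corrected by one reverse perturbation. Model-specific perturbations detect every fragile surrogate, while a shared perturbation may detect only one group.

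### C. Optimality of the Exchange Rate

**Theorem 3 (Matching construction).** Consider the standard setting with $\gamma\ge6\rho$ and an integer $N$. Put

$$
j=2+\Big\lceil\frac{\log N}{\log(\gamma^2/(16\rho^2))}\Big\rceil,\qquad\Lambda^-=\frac{N\gamma^2}{320\,j^3\rho^2}.
$$

Let $d\ge\max\{100K^2,\,10j^2K+N\}$ and $\alpha\in[1/K,1]$. There is a distribution of rank-$N$ classifiers for which, with probability at least $1/2$, some $x\in\mathcal X$ satisfies

$$
R(x)\ge\frac\alpha2\qquad\text{and}\qquad F_m(x)\le\frac1m\Big\lfloor\frac{\alpha K}{\Lambda^-}\Big\rfloor\quad\text{for all }1\le m\le K.
$$

Suppose a uniform bound $R\le aF_m+b$ holds with probability above $1/2$ for every such distribution. If $\Lambda^-\ge2$, taking $\alpha=\min\{1,\Lambda^-/(2K)\}$ forces $b\ge\min\{1/2,\Lambda^-/(4K)\}$. If $b\le1/4$, taking $\alpha=1$ forces $a\ge m\Lambda^-/(4K)$.

The ratio $\Lambda/\Lambda^-$ is polylogarithmic in $N$ and $K$. It is bounded by an absolute constant when $\log K\le N\le\gamma^2/(16\rho^2)$.

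**The role of diversity** The construction uses surrogates that look at different parts of the input. If all models instead look at one common $N$-dimensional subspace, Theorem 1 applies with $d=N$ for every batch size. This supports the intuition in [1] that diversity is what weakens a shared perturbation.

## V. Consequences for Attack Algorithms

### A. From the Bound to the Number of Surrogates

**Corollary 1 (Flat minimizers).** Under the assumptions of Theorem 1, let $\tilde\ell\le1$ and $\varepsilon\in(0,1)$. If $K\ge48(H_m+\log(2/\delta))/\varepsilon^2$, then with probability at least $1-\delta$ every minimizer $\hat x$ of $F_m$ satisfies

$$
R(\hat x)\le\inf_{x\in\mathcal X}\bar F_m(x)+\varepsilon.
$$

No other use of the surrogates does substantially better in the worst case. In the next two theorems, $c>0$ is an absolute constant and the setting is standard.

**Theorem 4 (Lower bound for all attacks).** Let $N\le d$ and $m$ be positive integers, and suppose

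$$
\rho^2\le c\gamma^2,\qquad K\le c\min\Big\{d,\ \frac{mN\gamma^2}{\rho^2}\Big\}. \tag{2}
$$

For every randomized attack that maps $K$ surrogates to a point, there is a distribution of rank-$N$ classifiers with $\inf_{\mathcal X}\bar F_m\le0.01$ on which the attack has expected risk at least $0.9$.

For $m\le d$ and $\rho^2\le c\gamma^2$, competing with $\inf\bar F_m$ to constant accuracy thus takes $\tilde\Theta(\min\{d,mN\gamma^2/\rho^2\})$ surrogates. At $N=d$, this also shows that the linear dependence on $d$ in [1] is unavoidable for unrestricted models, even with DRAP.

### B. Tuning the Radius Does Not Replace Model-Specific Perturbations

The complexity depends on $m/\rho^2$, so one might hope to offset a large batch by a large radius. The next theorem rules this out. Let $F_m^{\rho'}$ denote the flat risk at radius $\rho'$.

**Theorem 5 (Separation at every radius).** Assume (2), with an integer $2\le N\le d$ and $K\ge\max\{m,500\}$. There is a distribution of rank-$N$ classifiers with both of the following properties.

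**(a)** If $K\ge C\Lambda$, where $C$ is an absolute constant, then with probability at least $0.9$ every minimizer of $F_1^{\rho}$ has risk at most $0.2$.

**(b)** With probability at least $0.8$, simultaneously for all $\rho'\ge0$, either $F_m^{\rho'}$ equals $1$ throughout $\mathcal X$, or all its minimizers have risk $0.95$.

For RAP, $m=K$, and the second condition in (2) reduces to $K\le cd$. Hence, for every $K$ between a constant multiple of $\Lambda$ and $cd$, there is a rank-two problem on which DRAP's minimizers succeed and RAP's objective is either uninformative or misleading at each radius. This holds even if the radius is chosen after seeing the surrogates.

## VI. Application to Sharpness-Aware Minimization

Definition 2 also makes sense when $x$ is a weight vector and $w$ is a training example. Then $F_m$ is the $m$-SAM objective, $d$ is the number of parameters, and $\gamma$ bounds the distance from a fixed initialization.

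**Corollary 2 ($m$-sharpness).** Consider the standard setting for a network with weight matrices $W_l\in\mathbb R^{a_l\times b_l}$. Suppose the loss on each example is computed deterministically and separately from other examples. Suppose also that this computation accesses $W_l$ only through at most $T_l$ products $W_lh$. Then Theorem 1 and Corollary 1 hold with

$$
N=3\sum_lT_l(a_l+b_l),
$$

and so does Theorem 2 when $\ell$ is a $0$–$1$ loss.

Depth, width and activation functions are arbitrary. For a fully connected network, $N$ is at most six times the number of units. For convolution or attention layers, $T_l$ counts positions or tokens.

Up to logarithms, the complexity is therefore at most the number of activations in a batch times $\gamma^2/\rho^2$. This order cannot be improved in general. The construction of Theorem 4 is realized by one $h\times h$ layer with a fixed head, with the blocks stored in its columns. It requires $\Omega(\min\{h^2,mh\gamma^2/\rho^2\})$ examples when $\rho^2\le c\gamma^2$.

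## VII. Conclusion

For i.i.d. surrogates of rank $N$ and Euclidean radii with a large enough ratio, we determined up to logarithms the worst-case cost of sharing a reverse perturbation. A batch of size $m$ multiplies the required number of surrogates by $m$, until the input dimension is reached. With fewer surrogates, the flat risk still bounds the failure rate, at the exchange rate in (1).

The results concern exact objectives and their minimizers, and the lower bounds allow heads of unrestricted size. The constants are not optimized, and we do not claim a numerical certificate for the ImageNet networks used in [1]. For full-rank models, Theorem 4 shows that a dimension-free guarantee must use further structure.

## Appendix A: Proofs

We write $s=\gamma^2/\rho^2$. Since $s\ge1$ and $N\ge1$, we have $\Lambda\ge1+\log K$ and $H_t\ge1$.

### A. Technical Lemmas

The first two lemmas assume Definition 2 and fix an integer $1\le t\le m$. Lemma 1 uses Talagrand's proof of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann; see [16].

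**Lemma 1 (Partition).** Fix a pool of $K^2$ models. Let $p(v)=\max_A\|v\|_A$, where $A$ ranges over nonempty sets of at most $t$ models from the pool. Then $\mathcal X$ can be partitioned into at most $e^{H_t}$ cells of $p$-diameter at most $\rho$.

*Proof.* There are at most $K^{2t}$ sets $A$. Each $\|G\|_A$ is a $1$-Lipschitz function of $G$ with mean at most $\sqrt{tN}$. By (G1), it exceeds $\sqrt{tN}+\sqrt{6t\log K}$ with probability at most $K^{-3t}$. A union bound and Cauchy–Schwarz give

$$
\Pr[p(G)\le\omega]\ge\tfrac12,\qquad\omega^2=7t(N+\log K).
$$

Take points $z_1,\dots,z_M\in\mathcal X$ at pairwise $p$-distance greater than $\rho/2$. With $U=\{v:p(v)\le\rho/4\}$, the sets $z_i+U$ are disjoint. Applying (G2) with $\tau=\rho/(4\omega)$ gives

$$
1\ge\sum_i\Pr[\tau G\in z_i+U]\ge\frac M2e^{-8\omega^2s}.
$$

Thus $M\le2e^{56t\Lambda}\le e^{57t\Lambda}$.

The points are also more than $\rho/2$ apart in Euclidean distance, so comparing volumes gives $M\le(1+4\gamma/\rho)^d$. Choose a maximal such family, and assign each point of $\mathcal X$ to a member within $p$-distance $\rho/2$. ∎

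Call $x'\in\mathcal X$ a *$t$-witness* for $x$ if $\|x'-x\|_A\le\rho$ for every nonempty set $A$ of at most $t$ surrogates. Let $\Phi_t(x)$ be the supremum of $\hat R(x')$ over these witnesses.

**Lemma 2 (Witnesses reveal the risk).** Fix $\lambda\in(0,1]$. With probability at least $1-\delta$, all $x\in\mathcal X$ satisfy

$$
R(x)\le(1+\lambda)\Phi_t(x)+\frac{2H_t+2\log(1/\delta)+1}{\lambda K}.
$$

*Proof.* Generate the surrogates in two steps. Draw a pool of $K$ groups, each containing $K$ independent models from $P$. Then choose $w_k$ uniformly from group $k$, independently over $k$.

Let $R_{\rm pool}$ be the average loss over the pool. Put $\mu=1-e^{-\lambda}$ and

$$
Z=\sup_{x\in\mathcal X}\big[\mu(1-1/K)R(x)-\lambda\Phi_t(x)\big].
$$

Given the surrogates, $\Phi_t$ is fixed and $R_{\rm pool}(x)$ has expectation at least $(1-1/K)R(x)$. Jensen's inequality yields

$$
\mathbb Ee^{KZ}\le\mathbb E\sup_{x\in\mathcal X}\exp\big(K[\mu R_{\rm pool}(x)-\lambda\Phi_t(x)]\big). \tag{3}
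$$

Now condition on the pool and take the partition of Lemma 1. Fix a cell $\mathcal C$, let $r=\sup_{\mathcal C}R_{\rm pool}$, and fix $z\in\mathcal C$. This point is a witness for every $x\in\mathcal C$. The supremum in (3), restricted to $\mathcal C$, is therefore at most $\exp(K[\mu r-\lambda\hat R(z)])$.

For $a\in[0,1]$ we have $e^{-\lambda a}\le1-\mu a$. Independence of the choices gives

$$
\mathbb E\big[e^{-\lambda K\hat R(z)}\mid\text{pool}\big]\le e^{-\mu KR_{\rm pool}(z)}.
$$

Letting $R_{\rm pool}(z)$ approach $r$ shows that each cell contributes at most $1$. Hence $\mathbb Ee^{KZ}\le e^{H_t}$.

By Markov's inequality, $KZ\le H_t+\log(1/\delta)$ with probability at least $1-\delta$. Divide by $\mu\ge\lambda/(1+\lambda)$, and use $R\le1$ and $\lambda\le1$. ∎

**Lemma 3 (Block code).** Let $q\ge2$ and $B,h\ge1$ be integers. Split $\mathbb R^{Bh}$ into $B$ blocks of $h$ coordinates, and assign $h$ *slots* to each block. There are decoders $\psi_a:\mathbb R^{Bh}\to\{0,\dots,q-1\}$, one for each slot $a$, and points $x_\theta$, one for each $\theta\in\{0,\dots,q-1\}^{Bh}$, such that:

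1. The decoder $\psi_a$ depends only on the block of $a$.
2. We have $\|x_\theta\|_2\le\gamma$ and $\psi_a(x_\theta)=\theta_a$.
3. Adding to $x_\theta$ a vector of norm at most $\rho$ changes decoded symbols in at most $4q^2B/s$ blocks.

*Proof.* Let $r=\gamma/\sqrt B$. A maximal subset of the radius-$r$ ball in $\mathbb R^h$ with pairwise distances at least $r/q$ has at least $q^h$ points, by volume. Label $q^h$ of them with the strings of length $h$.

Encode each block of $\theta$ by its point. Decode by the nearest labelled point, with a fixed rule for ties. Changing the decoded string of a block requires moving it by at least $r/(2q)$. At most $4q^2\rho^2/r^2=4q^2B/s$ blocks can move that far. ∎

### B. Proofs of Proposition 1 and Corollary 2

*Proposition 1(a).* Let $P_A$ be the orthogonal projection onto the sum $V_A$ of the row spaces of the models in $A$, and put $\|v\|_A=\|P_Av\|_2$. Then $\mathbb E\|G\|_A^2=\dim V_A\le N|A|$. The perturbation $\epsilon=P_A(x'-x)$ has norm $\|x'-x\|_A$ and satisfies $W_w(x+\epsilon)=W_wx'$ for every $w\in A$.

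*Proposition 1(b).* Split the singular value decomposition as $W_w=W_w^++W_w^-$, where $W_w^+$ keeps the singular values above $\eta/(L\rho)$. Let $P_A$ project onto the sum of the row spaces of the $W_w^+$, and put

$$
\|v\|_A=\max\Big\{\|P_Av\|_2,\ \frac{L\rho}{\eta}\max_{w\in A}\|W_w^-(I-P_A)v\|_2\Big\}.
$$

This seminorm is at most $\|v\|_2$, and

$$
\mathbb E\|G\|_A^2\le\sum_{w\in A}\Big(\operatorname{rank}W_w^++\frac{L^2\rho^2}{\eta^2}\|W_w^-\|_F^2\Big)\le N|A|.
$$

If $v=x'-x$ has $\|v\|_A\le\rho$, take $\epsilon=P_Av\in\mathcal E$. Then $W_w(x'-x-\epsilon)=W_w^-(I-P_A)v$ has norm at most $\eta/L$. The two values of $h_w$ differ by at most $\eta$, as required.

*Proposition 1(c).* Use the seminorm from (a). The support function of the compact convex set $P_A\mathcal E$ at $u\in V_A$ is $\rho_\infty\|u\|_1\ge\rho\|u\|_2$. This set therefore contains the Euclidean ball of radius $\rho$ in $V_A$. Choose $\epsilon\in\mathcal E$ with $P_A\epsilon=P_A(x'-x)$. ∎

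*Corollary 2.* For a tuple of matrices $V=(V_l)$, put

$$
\|V\|_A^2=\sum_l\max_{Q}\|V_lQ\|_F^2,
$$

where $Q$ ranges over orthogonal projections of rank at most $T_l|A|$. This defines a seminorm dominated by the Euclidean norm. Its square is at most $|A|\sum_lT_l\|V_l\|_{\rm op}^2$, so (G3) gives property 1.

For property 2, take weights $(W_l)$ and $(W_l')$. Run the examples of $A$ with the weights $(W_l')$. Let $Q_l$ project onto the span of the at most $T_l|A|$ vectors multiplied by $W_l'$ in these runs, and put $\epsilon_l=(W_l'-W_l)Q_l$. Then $\|\epsilon\|_2\le\|W'-W\|_A$, and $(W_l+\epsilon_l)h=W_l'h$ for each such vector $h$. By induction over the operations, the runs with weights $W+\epsilon$ and $W'$ coincide. Their losses are therefore equal. ∎

### C. Proofs of Theorems 1 and 2 and Corollary 1

*Theorem 1.* Let $x'$ be an $m$-witness for $x$. For every batch $J$, Definition 2 gives

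$$
\sup_{\epsilon\in\mathcal E}\sum_{k\in J}\tilde\ell(x+\epsilon,w_k)\ge\sum_{k\in J}\ell(x',w_k).
$$

Averaging over $J$ yields $F_m(x)\ge\hat R(x')$. Hence $F_m\ge\Phi_m$, and Lemma 2 applies with $t=m$. ∎

*Theorem 2.* Apply Lemma 2 with $\lambda=1$ and confidence parameter $\delta/K$ for each $t\le m$. Since $2\log K+1\le2\Lambda$, with probability at least $1-\delta$,

$$
R(x)\le2\Phi_t(x)+\frac{120\,t\Lambda+2\log(1/\delta)}K\qquad\text{for all }x\in\mathcal X,\ 1\le t\le m. \tag{4}
$$

Fix $x$ and put $\alpha=R(x)$. We may assume $\alpha K\ge480\Lambda+8\log(1/\delta)$, since otherwise the claim is immediate. Choose

$$
t=\min\Big\{m,\ \Big\lfloor\frac{\alpha K}{480\Lambda}\Big\rfloor\Big\}\ge1.
$$

The last term in (4) is then at most $\alpha/2$, so $\Phi_t(x)\ge\alpha/4$. Because $\hat R$ takes finitely many values, some $t$-witness fails on a set $T\subseteq\{1,\dots,K\}$ with $|T|\ge\alpha K/4$.

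By Definition 2, any $t$ or fewer surrogates in $T$ can be given loss $\tilde\ell\ge1$ by a single reverse perturbation of $x$. With $Y=|T\cap J|$, it follows that

$$
mF_m(x)\ge\mathbb E_J\min\{Y,t\}.
$$

The variable $Y$ is hypergeometric, with mean $y=m|T|/K$ and $\mathbb E[Y(Y-1)]\le y^2$. We have

$$
Y^2=\min\{Y,t\}\cdot Y\max\{1,Y/t\},\qquad Y\max\{1,Y/t\}\le Y+\frac{Y(Y-1)}t.
$$

Cauchy–Schwarz therefore gives $y^2\le\mathbb E\min\{Y,t\}\cdot(y+y^2/t)$. Consequently,

$$
F_m(x)\ge\Big(\frac K{|T|}+\frac mt\Big)^{-1}.
$$

We know that $\alpha K/|T|\le4$. Also, either $t=m$ or $t\ge\alpha K/(960\Lambda)$, so $\alpha m/t\le1+960\,m\Lambda/K$. Thus $\alpha\le(5+960\,m\Lambda/K)F_m(x)$. ∎

*Corollary 1.* Fix $x^*$ with $\bar F_m(x^*)\le\inf\bar F_m+\varepsilon/4$. Replacing one surrogate affects a fraction $m/K$ of the batches, each by at most $1/m$. McDiarmid's inequality therefore gives $F_m(x^*)\le\bar F_m(x^*)+\varepsilon/4$, except with probability $e^{-K\varepsilon^2/8}\le\delta/2$.

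Theorem 1 with $\lambda=\varepsilon/4$ and confidence parameter $\delta/2$ gives $R(\hat x)\le F_m(\hat x)+\varepsilon/2$. Finally, $F_m(\hat x)\le F_m(x^*)$. ∎

### D. Proof of Theorem 3

With probability $1-\alpha$, a model is fooled everywhere. Otherwise it is a *hard* model, defined below. Put $n=\lceil4\alpha K\rceil\le5\alpha K$. By Markov's inequality, at most $n$ surrogates are hard with probability at least $3/4$. Condition on which surrogates are hard, and assume this event.

With conditional probability at least $3/4$, we will find $x$ with $R(x)\ge\alpha/2$ such that every $x+\epsilon$ with $\|\epsilon\|_2\le\rho$ fails on at most $\alpha K/\Lambda^-$ surrogates. The number of failures is an integer, so this bounds $F_m$ for all $m$.

**Case $N\le4$.** A hard model is a uniform index $i\le4n^2$, and it is fooled when $x_i>0$. Note that $4n^2\le d$. The sampled indices are distinct with probability at least $7/8$.

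Put $x_i=\gamma/\sqrt n$ on the sampled indices and zero elsewhere. Then $R(x)\ge3\alpha/4$. Each failure requires moving its own coordinate by at least $\gamma/\sqrt n$. There are thus at most $n/s\le\alpha K/\Lambda^-$ failures.

**Case $N\ge5$.** We store the sample in a variant of a Bloom filter [18], and use the expansion of a random hypergraph. Since $s/16>2$, we have $3\le j\le\lceil\log_2N\rceil+2\le N$. Apply Lemma 3 with

$$
q=2,\qquad h=\lfloor N/j\rfloor\ge\frac N{2j},\qquad B=\Big\lceil\frac{2nj^2}h\Big\rceil.
$$

This uses $Bh\le10j^2K+N\le d$ coordinates.

A hard model consists of $j$ independent uniform slots. It is fooled if at least one of them decodes to $1$. It reads at most $jh\le N$ coordinates, so it has rank $N$.

Let $\theta$ indicate all slots of the sampled hard models, and take $x=x_\theta$. At most $nj$ slots are set. A fresh hard model is fooled with probability at most $nj^2/(Bh)\le1/2$. Hence $R(x)\ge\alpha/2$.

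A reverse perturbation changes at most $u=\lfloor16B/s\rfloor$ blocks. It causes failure on a sampled hard model only if all slots of that model lie in changed blocks. If $u=0$, there are no failures.

If $u\ge1$, the probability that some $u$ blocks contain all slots of some $u$ sampled hard models is at most

$$
\binom Bu\binom nu\Big(\frac uB\Big)^{ju}\le\Big[e^2\,\frac nB\Big(\frac uB\Big)^{j-2}\Big]^u\le\Big(\frac{e^2}{2j^3}\Big)^u<\frac14.
$$

Here we used $n/B\le N/(2j^3)$ and $(u/B)^{j-2}\le(16/s)^{j-2}\le1/N$. Outside this event, the number of failures is at most

$$
u-1\le\frac{32nj^2}{hs}\le\frac{320\,j^3\alpha K}{Ns}=\frac{\alpha K}{\Lambda^-}.\qquad∎
$$

### E. Proofs of Theorems 4 and 5

**Common construction.** Put $c_1=(3200\cdot400^2)^{-1}$ and $c=c_1/1600$. For Theorem 4, let $(d',h)=(d,N)$. For Theorem 5, reserve the first coordinate and let $(d',h)=(d-1,N-1)$. Apply Lemma 3 within the $d'$ available coordinates, with

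$$
q=20,\qquad B=\min\{\lfloor d'/h\rfloor,\ \lfloor c_1ms\rfloor\}.
$$

Condition (2) gives $c_1s\ge1$, so $B\ge1$. The number of slots satisfies

$$
M=Bh\ge\tfrac12\min\{d',c_1mhs\}\ge\tfrac{c_1}4\min\{d,mNs\}\ge400K.
$$

Draw $m$ independent uniform slots, and let $n_i$ of them lie in block $i$. Then $\mathbb E\sum_in_i^2\le m+m^2/B$. A perturbation of norm at most $\rho$ changes at most $u=1600B/s$ blocks of any $x_\theta$. By Cauchy–Schwarz, these blocks contain at most $(u\sum_in_i^2)^{1/2}$ of the drawn slots. Hence

$$
\mathbb E\ \max_\theta\ \sup_{\|\epsilon\|_2\le\rho}\ \frac{\#\{\text{drawn slots in changed blocks}\}}m\le\sqrt{1600\Big(\frac B{ms}+\frac1s\Big)}\le\frac1{400}. \tag{5}
$$

*Theorem 4.* Let the model $(a,v)$ be fooled when $\psi_a(x)=v$. Let $P_\theta$ be uniform on the $M$ models $(a,\theta_a)$. By (5), $\bar F_m(x_\theta)\le1/400$ under $P_\theta$.

Draw $\theta$ uniformly. Given the surrogates and the attack's randomness, the symbol in each unseen slot is still uniform. The output fails on the corresponding model with probability $19/20$. Its expected risk is thus at least $\frac{19}{20}(1-K/M)>0.9$, and the same bound holds for some fixed $\theta$. ∎

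*Theorem 5.* A model is a triple $(a,v,\xi)$ of independent variables. The slot $a$ and the symbol $v$ are uniform, and $\xi\in\{0,1\}$ equals $1$ with probability $0.9$. Its decision rule has two parts:

- If $x_1\ge\gamma/2$, it is fooled exactly when $\xi=1$ and $x_1\ge\gamma-\rho$.
- If $x_1<\gamma/2$, it is fooled exactly when $\psi_a(x)=v$.

Each model reads $N$ coordinates. Every point with $x_1<\gamma/2$ has risk exactly $0.95$.

For (a), the point $\gamma e_1$ has $\bar F_1^\rho=0.1$. Apply Corollary 1 with batch size $1$ and $\varepsilon=\delta=0.1$.

For (b), set $\theta_a$ to the symbol of the first surrogate with slot $a$, and to zero if there is none. Let $x^\circ$ be $x_\theta$, with all remaining coordinates equal to zero. A perturbation of norm at most $\rho$ keeps the first coordinate below $\gamma/2$. The perturbed point can fail on a surrogate only if that surrogate's slot is repeated in the sample or its block has changed. By (5),

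$$
\mathbb EF_m^\rho(x^\circ)\le\frac KM+\frac1{400}\le\frac1{200}.
$$

Markov's inequality gives $F_m^\rho(x^\circ)<0.05$ with probability at least $0.9$. By Hoeffding's inequality, the fraction of surrogates with $\xi=0$ exceeds $0.05$ with probability at least $1-e^{-K/200}>0.9$. Assume both events, and consider any $x\in\mathcal X$ with $x_1\ge\gamma/2$.

If $\rho'\le\rho$, then $F_m^{\rho'}(x)\ge\hat R(x)>0.05>F_m^{\rho'}(x^\circ)$. So $x$ is not a minimizer.

If $\rho'>\rho$, an admissible perturbation puts the first coordinate in $[\gamma/2,\gamma-\rho)$, where no model is fooled. Thus $F_m^{\rho'}(x)=1$, and $x$ is a minimizer only if the objective equals $1$ throughout $\mathcal X$.

Unless the objective is identically $1$, every minimizer therefore has $x_1<\gamma/2$ and risk $0.95$. ∎
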